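\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\newcommand{\OPT}{\mathit{OPT}}

\title{An Easier Way to Handle a Dicey Situation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
In the Destructive Object Handling (DOH) problem, $n$ objects are divided among $k$ handlers, and a handler loses its whole load if any one of its objects fails. Nithyanand, Toohill and Johnson proved that maximizing the expected surviving value is $\mathsf{NP}$-hard, and that it admits a fully polynomial time approximation scheme (FPTAS) for constant $k$.

We give a simpler proof that an FPTAS exists for constant $k$. After the probabilities are rounded once, the problem is solved exactly by longest path computations. No states are trimmed, no values are discretized, and the error analysis is the inequality $(1-\epsilon/n)^n\geq 1-\epsilon$. A second short proof, independent of the first, removes the logarithmic factors from the original running time and leaves $O(n^{2k+1}/\epsilon^{2k})$ arithmetic operations. We also reprove the hardness result without calculus, obtaining strong $\mathsf{NP}$-completeness for identical handlers when $k$ is part of the input.
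\end{abstract}

\section{Introduction}\label{sec:introduction}

Suppose that crates of unstable chemicals must be loaded onto a few trucks. Each crate has a price, and each has some chance of igniting on the road, which may depend on the truck that carries it. A fire consumes everything on its truck. Which loading delivers the most value on average? Nithyanand, Toohill and Johnson~\cite{NTJ} named this the Destructive Object Handling problem, and observed that it also describes group quarantine, scheduling on unreliable machines, and password reuse.

In the formal model, object $j$ has value $v_j$ and stays intact on handler $i$ with probability $p_{ij}$, independently of the other objects.

\begin{problem}\label{problem:DOH}
\textit{Destructive Object Handling (DOH).} The input consists of rationals $v_j\geq 0$ and $p_{ij}\in[0,1]$, for $1\leq i\leq k$ and $1\leq j\leq n$. An \emph{allocation} is a partition of $\{1,\dots,n\}$ into possibly empty sets $S_1,\dots,S_k$. Find an allocation that maximizes
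\[
ES=\sum_{i=1}^k P_iV_i,\qquad\text{where}\quad P_i=\prod_{j\in S_i}p_{ij}\quad\text{and}\quad V_i=\sum_{j\in S_i}v_j .
\]
\end{problem}

We write $\OPT$ for the maximum and $N$ for the bit length of the input, and we call $(P_1,\dots,P_k)$ the \emph{survival vector} of the allocation. The handlers are \emph{identical} if $p_{ij}$ does not depend on $i$. An FPTAS finds an allocation with $ES\geq(1-\epsilon)\OPT$ in time polynomial in $N$ and $1/\epsilon$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Proof} & \textbf{What is discretized} & \textbf{When} & \textbf{Arithmetic operations}\\
\hline
Original \cite{NTJ} & $V_i$ and $P_i$, geometric grid & after every object & $O(n^{2k+1}\lambda_V^k\lambda_P^k/\epsilon^{2k})$\\
\hline
Section~\ref{subsec:fptas} & $p_{ij}$, geometric grid & once & $O(n^{2k+1}\lambda_P^{2k}/\epsilon^{2k})$\\
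\hline
Section~\ref{subsec:nologs} & $P_iV_i$ and $P_i$, uniform grid & after every object & $O(n^{2k+1}/\epsilon^{2k})$\\
\hline
\end{tabular}
\medskip
\caption{Approximation schemes for constant $k$. Here $\lambda_P=1+\ln(1/P)$, where $P=\min_i\prod_{j:\,p_{ij}>0}p_{ij}$, and $\lambda_V=1+\ln(\sum_jv_j/\min_jv_j)$. The first row assumes positive values and probabilities; the others allow zeros.}
\label{tab:summary}
\end{table}

\subsection{Contributions and Organization}

Our subject is the main algorithmic theorem of \cite{NTJ}: \emph{for every constant $k$, the DOH problem admits an FPTAS.} The original proof runs a dynamic program over the states $(V_1,\dots,V_k,P_1,\dots,P_k)$. After each object it merges the states that share a cell of a geometric grid. It must therefore control the ranges of both kinds of coordinate, and compare the trimmed program with the untrimmed one by an induction in which the errors compound.

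Section~\ref{subsec:fptas} replaces this machinery with one observation: among allocations with a given survival vector, the objective is a sum of separate rewards, one for each object. Rounding the input leaves polynomially many survival vectors, and the best allocation for each is a longest path in an acyclic graph. That subsection alone is a complete proof of the theorem.

Table~\ref{tab:summary} compares the running times. In terms of the input length, our first bound and the original one are both $O(n^{2k+1}N^{2k}/\epsilon^{2k})$, although either may be the smaller on a given instance. Section~\ref{subsec:nologs} therefore gives a second short proof whose bound is never worse than the original. It retains trimming, but in coordinates for which a uniform grid suffices and the errors simply add.

We begin in Section~\ref{sec:complexity} with the companion hardness theorem of \cite{NTJ}. Our reduction needs neither the calculus nor the balancing argument used there. It also yields strong $\mathsf{NP}$-completeness when $k$ is part of the input, which was left open in that paper.

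\subsection{Related Work}

The DOH problem has a precursor in password allocation~\cite{NJ}. The scheme of \cite{NTJ} follows the trimming method of Woeginger~\cite{Woeginger}, and it is the only earlier proof of the approximation theorem known to us. Mittal and Schulz~\cite{MS} treat other combinations of a fixed number of objectives through approximate Pareto frontiers. Goldberg and Rudolf~\cite{GR} prove $\mathsf{NP}$-hardness and give an FPTAS for choosing a single all-or-nothing subset. This is the DOH problem with two identical handlers and one extra object that is certain to fail. Their scheme rounds the values, enumerates the total value, and relies on a structural lemma about the risky objects in an optimal subset.

Our tools are classical. Eppstein and Lueker~\cite{EL} round probabilities to powers of a common base and tabulate the attainable products, for an objective that depends on those products alone. Section~\ref{subsec:fptas} combines this rounding with the familiar device of fixing one factor of a product to make it linear. The uniform grid of Section~\ref{subsec:nologs}, scaled by the current maximum, is Sahni's interval partitioning~\cite{Sahni}; what we add is the choice of coordinates that makes it apply.

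For the closely related problem of pooled testing, Finster et al.~\cite{Finster} prove $\mathsf{NP}$-hardness and, unless $\mathsf{P}=\mathsf{NP}$, rule out an FPTAS when the number of pools is part of the input. Their reduction, as outlined in \cite[Appendix~A.2]{Lock}, gives a pool of total value $x$ the payoff $x\rho^x$, with $\rho$ chosen so that the payoff peaks at the target sum. We regard that argument and ours as about equally short. Ours avoids exponentiation, which keeps the numbers small. Small probabilities proportional to the input integers, leading to a sum of squares, are also used by Arroues-Paykin, Boursier and Perchet~\cite{ABP} for an allocation problem in multi-player bandits.

\section{Complexity of DOH Problems}\label{sec:complexity}

When risks are small and proportional to values, the expected loss is essentially a multiple of $\sum_iV_i^2$, which is least when the loads are equal. This is the whole idea of the reduction.

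\begin{definition}
An instance of D-DOH is a DOH instance together with a rational $r$. The question is whether $\OPT\geq r$.
\end{definition}

We reduce from the following problem: given positive integers $x_1,\dots,x_n$, $k$ and $B$ with $T=\sum_jx_j=kB$, can the $x_j$ be split into $k$ groups, each of sum $B$? When $k$ is part of the input, this is $\mathsf{NP}$-complete even if $T$ is bounded by a polynomial in $n$ (\textsc{3-Partition}~\cite{GJ}). It is also $\mathsf{NP}$-complete for $k=2$ (\textsc{Partition}~\cite{GJ}), and hence, by appending $k-2$ copies of $B$, for each fixed $k\geq2$.

\begin{theorem}\label{th:hardness}
D-DOH is $\mathsf{NP}$-complete for each fixed $k\geq 2$, and strongly $\mathsf{NP}$-complete when $k$ is part of the input. Both statements hold even for identical handlers.
\end{theorem}
\begin{proof}
The value of an allocation can be computed exactly in polynomial time, so D-DOH is in $\mathsf{NP}$. For hardness, put
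\[
\eta=T^{-3},\qquad v_j=x_j,\qquad p_{ij}=1-\eta x_j,\qquad r=T-\eta kB^2 .
\]
Every numerator and denominator is at most $T^4$. Take any allocation and let
\[
D=\sum_i(V_i-B)^2=\sum_iV_i^2-kB^2 .
\]
The first two inclusion--exclusion bounds give
\[
1-\eta V_i\;\leq\;P_i\;\leq\;1-\eta V_i+\tfrac12\eta^2V_i^2 .
\]
Multiply by $V_i$ and sum over $i$. Since $\sum_iV_i=T$ and $\sum_iV_i^3\leq T^3=1/\eta$, we obtain
\[
r-\eta D\;\leq\;ES\;\leq\;r-\eta D+\eta/2 .
\]
As $D$ is a nonnegative integer, $ES\geq r$ holds exactly when $D=0$, that is, when every group has sum~$B$.
\qed
\end{proof}

In a no-instance $\OPT\leq r-\eta/2$, and always $r\leq T$. An approximation with $\epsilon=1/(4T^4)$ would thus decide \textsc{3-Partition}. So there is no FPTAS when $k$ is part of the input, unless $\mathsf{P}=\mathsf{NP}$.

\section{Approximation Schemes}\label{sec:approximations}

Throughout this section $k$ is a constant. By decreasing $\epsilon\in(0,1)$ by at most a factor of two, we may assume that $1/\epsilon$ is an integer. Comparisons and floors count as arithmetic operations.

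\subsection{An FPTAS for Constant $k$}\label{subsec:fptas}

If we knew the survival vector $w$ of the allocation we are seeking, then placing object $j$ on handler $i$ would earn the fixed reward $v_jw_i$. Algorithm~\ref{alg:paths} rounds the probabilities so that it can afford to try every $w$. As in Table~\ref{tab:summary}, let $P=\min_i\prod_{j:\,p_{ij}>0}p_{ij}$ and $\lambda_P=1+\ln(1/P)$. Since $1/P$ is at most the product of the denominators in the input, $\lambda_P=O(N)$.

\begin{algorithm}[h]
\caption{Round once, then find longest paths}
\label{alg:paths}
\begin{algorithmic}[1]
\State Let $\theta=1-\epsilon/n$. Let $Q$ consist of $0$ and those powers $1,\theta,\theta^2,\dots$ that are at least $\theta^nP$. Round each $p_{ij}$ down to the nearest member $q_{ij}$ of $Q$.
\State Build a directed multigraph on the nodes $(j,u)$, for $0\leq j\leq n$ and $u\in Q^k$. For each handler $i$, an edge labelled ``$j$ goes to $i$'' leads from $(j-1,u)$ to $(j,u')$, where $u'$ is $u$ with its $i$th coordinate multiplied by $q_{ij}$, provided that $u'\in Q^k$.
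\State For each $w\in Q^k$, give every edge labelled ``$j$ goes to $i$'' the length $v_jw_i$, and find a longest path from $s=(0,(1,\dots,1))$ to $(n,w)$, if there is a path.
\State Return the allocation written along the longest of the paths found.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:fptas}
For every constant $k$, Algorithm~\ref{alg:paths} is an FPTAS for the DOH problem. It uses $O(n^{2k+1}\lambda_P^{2k}/\epsilon^{2k})$ arithmetic operations.
\end{theorem}
\begin{proof}
\emph{Rounding costs little.} We have $\theta p_{ij}\leq q_{ij}\leq p_{ij}$. Rounding therefore multiplies each $P_i$, and hence the value of each allocation, by a factor between $\theta^n\geq1-\epsilon$ and $1$. So an optimal allocation for the rounded instance has true value at least $(1-\epsilon)\OPT$.

\emph{The rounded instance is solved exactly.} Every product $\prod_{j\in S}q_{ij}$ is either $0$ or a power of $\theta$ that is at least $\theta^nP$, so it lies in $Q$. The paths from $s$ to $(n,w)$ are thus precisely the allocations whose rounded survival vector is $w$. The length of such a path is $\sum_iw_iV_i$, which is the rounded value of the allocation. Maximizing over the paths and over $w$ gives the rounded optimum.

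\emph{The time is polynomial.} Since $\theta\leq e^{-\epsilon/n}$, we have $|Q|\leq 2+n+(n/\epsilon)\ln(1/P)=O(n\lambda_P/\epsilon)$. The graph is acyclic and has size $O(n|Q|^k)$, so each of the $|Q|^k$ longest path computations takes $O(n|Q|^k)$ operations. The members of $Q$ have $O(|Q|\log(n/\epsilon))$ bits, so all numbers that occur have length polynomial in $N$ and $1/\epsilon$.
\qed
\end{proof}

\subsection{An FPTAS without Logarithmic Factors}\label{subsec:nologs}

This subsection is independent of the previous one. For a set $S$ of objects, write $P_i(S)=\prod_{j\in S}p_{ij}$ and $ES_i(S)=P_i(S)\sum_{j\in S}v_j$. The total value on a handler can be far larger than $\OPT$, but its expected surviving value cannot: if $k\geq2$, then
\begin{equation}\label{eq:bound}
ES_i(S)\leq\OPT\qquad\text{for all $i$ and $S$,}
\end{equation}
because we may give $S$ to handler $i$ and everything else to another handler. Moreover, for disjoint sets $S$ and $C$ the definitions give the product rule
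\begin{equation}\label{eq:product}
ES_i(S\cup C)=ES_i(S)\,P_i(C)+P_i(S)\,ES_i(C).
\end{equation}
Together these show that it suffices to know $P_i(S)$ and $ES_i(S)$ up to small \emph{additive} errors.

\begin{algorithm}[h]
\caption{Trimming on a uniform grid}
\label{alg:uniform}
\begin{algorithmic}[1]
\State Let $m=2kn/\epsilon$, and let $\Phi_0$ contain only the allocation of no objects.
\For{$t=1\to n$}
\State Form $\Psi_t$ by adding object $t$ to each member of $\Phi_{t-1}$ in all $k$ ways.
\State Let $U$ be the maximum of $ES_i(A_i)$ over all $i$ and all $A=(A_1,\dots,A_k)\in\Psi_t$.
\State Label each $A\in\Psi_t$ with the $2k$ integers $\lfloor mP_i(A_i)\rfloor$ and $\lfloor m\,ES_i(A_i)/U\rfloor$, reading $0/0$ as $0$.
\State Form $\Phi_t$ by keeping one member of $\Psi_t$ for each label that occurs.
\EndFor
\State Return the best allocation in $\Phi_n$.
\end{algorithmic}
\end{algorithm}

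\begin{theorem}\label{th:nologs}
For every constant $k$, Algorithm~\ref{alg:uniform} is an FPTAS for the DOH problem. It uses $O(n^{2k+1}/\epsilon^{2k})$ arithmetic operations.
\end{theorem}
\begin{proof}
There are at most $(m+1)^{2k}$ labels, so $|\Psi_t|\leq k(m+1)^{2k}$. Store each partial allocation as its $k$ sums and $k$ products, its last assignment, and a pointer to its parent. It is then processed in $O(1)$ operations on numbers of $O(N+\log m)$ bits. This proves the time bound.

If $k=1$ there is only one allocation, so let $k\geq2$. Suppose that $A,A'\in\Psi_t$ have the same label. Then, for each $i$,
\[
|P_i(A_i)-P_i(A_i')|\leq\frac1m
\qquad\text{and}\qquad
|ES_i(A_i)-ES_i(A_i')|\leq\frac Um\leq\frac{\OPT}m ,
\]
the last step by \eqref{eq:bound}. Complete both with the same allocation $(C_1,\dots,C_k)$ of the remaining objects. Since $P_i(C_i)\leq1$ and $ES_i(C_i)\leq\OPT$, rule \eqref{eq:product} shows that the two total values differ by at most $2k\,\OPT/m=\epsilon\,\OPT/n$.

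Now start with an optimal allocation. For $t=1,\dots,n$ in turn, the restriction of the current allocation to the first $t$ objects lies in $\Psi_t$; replace that restriction by the member of $\Phi_t$ with the same label. Each replacement loses at most $\epsilon\,\OPT/n$, so we end with a member of $\Phi_n$ of value at least $(1-\epsilon)\OPT$.
\qed
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

For a constant number of handlers, an FPTAS for the DOH problem requires only one rounding of the probabilities and longest paths in an acyclic graph. Tracking expected value in place of total value gives a second scheme, whose operation count does not depend on the numbers in the input. When the number of handlers is part of the input, the decision problem is strongly $\mathsf{NP}$-complete, even for identical handlers.

We have not tried to optimize the exponent $2k$. Our arguments also do not settle two other questions raised in \cite{NTJ}: the complexity of instances with identical values, and the existence of a constant factor approximation for an arbitrary number of non-identical handlers.

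\end{document}
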